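\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\par}

\title{\bf The price of weak factors in functional variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor augmentation selects among correlated functional covariates by first
estimating their common factors. This article determines what selection costs
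when the factors may be too weak to be estimated. We observe $n$ subjects, each
with $G\ge3$ Gaussian curves whose $m>K$ scores share a fixed number $K$ of
factors. The bases and the block-diagonal idiosyncratic covariance are known, no
curve carries more than an $O(G^{-1/2})$ share of a factor, and no sparsity is
imposed. If the factors have strengths at least $\mu_1,\ldots,\mu_K\ge1$, the
minimax squared signal needed to select a curve without false selections is of
order
\[
R=\frac{\sqrt{m\log G}+\log G}{n}\,\prod_{k=1}^K\Big(1+\frac{Gm}{n\mu_k^2}\Big),
\]
provided $R\lesssim G^{-1/2}$. The same holds for exact support recovery if
$R\lesssim G^{-1}$. Thus every factor below the spectral threshold
$\sqrt{Gm/n}$ has its own price, and the prices multiply. For fixed $G$ and
unrestricted strengths, the critical truncation number is
$m\asymp n^{(2K+2)/(2K+1)}$. The lower bound hides an active curve behind a
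chain of factors. It is attained, without knowledge of the strengths, by
combining $2K+2$ ridge regressions per curve.
\end{abstract}

\section{Introduction}

In a functional linear model with many covariates, the curves are seldom
uncorrelated, and their correlation makes the useful ones hard to identify. For
scalar covariates, \citet{fan2020} remove the correlation by estimating latent
factors and adding them to the regression. \citet{ma2025} bring this idea to
curves. In their functional factor augmentation structure (fFAS), the stacked
scores of the $G$ curves follow a $K$-factor model. Their Theorem~2 gives sign
consistency for the augmented lasso when the factors are estimated accurately
(their Assumption~5) and the Hessian on the active coordinates is invertible and
irrepresentable (their Assumption~4). The second condition limits the number of
active scores to $n$. Their condition (A2) also keeps the truncation number $m$
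below a small power of $n$.

Two questions arise when one tries to push this theory further. The first is
whether accurate factor estimates are needed at all. With $p=Gm\gg n$ scores,
principal components miss a factor whose strength is well below $\sqrt{p/n}$
\citep{baik2005,onatski2012}. \citet{zhu2019} quantifies the consequences of
weak factors for matrix entries and panel regressions. An undetected factor
still confounds the regression. One might nevertheless hope that another method
keeps the rate
\[
R_0=\frac{\sqrt{m\log G}+\log G}{n},
\]
which is the threshold for group selection in the Gaussian sequence model
\citep{butucea2023}.

The second question is how the number of factors interacts with the truncation
number. The closest results concern dense regression with $p\ge n$. If the
design covariance is known, the noise variance can be estimated at the optimal
rate $\sqrt p/n$ \citep{dicker2014,verzelen2018}. If it is unknown and
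unstructured, \citet{verzelen2018} prove an impossibility result for $p$
polynomially larger than $n$. \citet{kong2018} show that for well-conditioned
designs the required sample size is a power of $p$ whose exponent tends to one
as the accuracy improves. Individual coefficients and linear functionals are
treated by \citet{bradic2022} and \citet{lu2026}. A $K$-factor covariance lies
between the known and the unstructured case. We know of no earlier result that
gives the optimal rate there as a function of the number and the strengths of
the factors.

This article answers both questions for the Gaussian linear fFAS with known
bases, known idiosyncratic covariance, and factors that are shared among the
curves. There are two contributions.
\begin{itemize}
\item We prove a lower bound in which each factor of strength $\mu_k$ multiplies
$R_0$ by $1+p/(n\mu_k^2)$, until the product reaches $G^{-1/2}$. The exponent of
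$p/n$ in the selection threshold therefore grows by one with each factor of
bounded strength. The construction links the response to an active curve through
a chain of factors, and the proof shows that information decays at every link.
\item We give an explicit selector that matches this bound, including the
dependence on $\log G$, and that estimates neither factors nor loadings. The
same arguments give the minimax rate for the noise variance under a $K$-spiked
design with $p\ge n$.
\end{itemize}
Several ingredients are borrowed. Hiding a signal behind unknown design
correlations is the idea of the lower bounds of \citet{verzelen2018} and
\citet{kong2018}. Replacing an inverse covariance by a polynomial underlies
\citet{kong2018} and partial least squares \citep{helland1990}; see also
\citet{lugoodhill2026}. Our extremal polynomial is the one behind Gauss--Radau
quadrature \citep{golub2010}. The equivalence between sample ridge regression
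and population ridge regression at a shifted penalty is familiar from random
matrix theory \citep{dobriban2018}.

Section~\ref{sec:structure} describes the model and the least favorable factor
structure. Section~\ref{sec:selection} presents the selector and the matching
bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the
Supplementary Material.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is
the positive semidefinite order, and $\bm e_j$ is the $j$-th coordinate vector.
A scalar added to a matrix stands for a multiple of the identity $\bm I$. The
positive constants $c,C$ may change from line to line. They depend only on $K$,
on the constant $\kappa$ in Assumption~\ref{as:share}, and on an error
probability $\delta$. The symbols $\lesssim$ and $\asymp$ hide such constants.

\section{A least favorable functional factor augmentation structure}
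\label{sec:structure}

\subsection{Functional observations and the factor structure}

For independent subjects $i=1,\ldots,n$ we observe
\[
X_i^{(g)}(t)=\bm a_i^{(g)\top}\bm\phi^{(g)}(t)+e_i^{(g)}(t),\quad g\le G,
\qquad
y_i=\sum_{g=1}^G\int\beta^{(g)}(t)X_i^{(g)}(t)\,dt+\epsilon_i .
\]
Here $\bm\phi^{(g)}$ consists of $m$ known orthonormal functions, and
$\beta^{(g)}$ lies in their span. The remainders $e_i^{(g)}$ are orthogonal to
this span and independent of the scores and the errors. The relevant data are
thus $y_i$ and the stacked scores $\bm a_i\in\mathbb R^p$, where $p=Gm$. As in
the fFAS, $\bm a_i$ is the sum of a term driven by $K$ factors and an
idiosyncratic term with covariance $\omega\Lambda_u$. We take all variables to
be centered Gaussian. We take $\omega\Lambda_u$ to be known, positive definite,
and block-diagonal with one block per curve.

In terms of $\bm x=(\omega\Lambda_u)^{-1/2}\bm a$, a generic observation obeys
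\begin{equation}\label{eq:model}
\bm x\sim N(\bm0,\bm I+\bm B\bm B^\top),\qquad
Y=\sum_{g=1}^G\bm\theta_g^\top\bm x_g+\epsilon,\qquad
\epsilon\sim N(0,\sigma^2)\text{ independent of }\bm x .
\end{equation}
The loadings $\bm B\in\mathbb R^{p\times K}$, the coefficients $\bm\theta$ and
the variance $\sigma^2>0$ are unknown, and $\beta^{(g)}=0$ if and only if
$\bm\theta_g=\bm0$. The subscripts $g$ and $-g$ refer to curve $g$ and to all
other curves. We write $\bm y\in\mathbb R^n$ and $\bm X\in\mathbb R^{n\times p}$
for the data, and $V=\Var(Y)$. Throughout, $G\ge3$ and $m\ge K+1$.

\begin{assumption}\label{as:strength}
(Factor strength). For given $1\le\mu_1\le\cdots\le\mu_K$, the $k$-th smallest
eigenvalue of $\bm I+\bm B^\top\bm B$ is at least $\mu_k$.
\end{assumption}

\begin{assumption}\label{as:share}
(Shared factors). For a constant $\kappa\ge5$ and every $g$,
\[
\bm B_g^\top\bm B_g\preceq\kappa G^{-1/2}(\bm I+\bm B_{-g}^\top\bm B_{-g}).
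\]
\end{assumption}

Assumption~\ref{as:strength} is void when all $\mu_k=1$, and it never bounds the
loadings from above. Assumption~\ref{as:share} allows a curve a share of order
$G^{-1/2}$ in the factors, whereas evenly spread loadings give it $1/G$. Let
$\mathcal P$ be the set of laws \eqref{eq:model} that satisfy both assumptions,
and put
\[
\nu=\sqrt{p/n},\qquad
\Pi=\prod_{k=1}^K\Big(1+\frac{\nu^2}{\mu_k^2}\Big),\qquad R=R_0\,\Pi .
\]

The active curves and the strong curves are
\[
S=\{g:\bm\theta_g\ne\bm0\},\qquad S_\rho=\{g:\|\bm\theta_g\|^2\ge\rho^2V\}.
\]
The ratio $\|\bm\theta_g\|^2/V$ is the fraction of the response variance that is
due to the idiosyncratic part of curve $g$. A selector $\widehat S$
\emph{succeeds} if $S_\rho\subseteq\widehat S\subseteq S$. Let $\mathcal R(\rho)$
be the minimax probability of failure over $\mathcal P$. Let
$\mathcal R_{\rm ex}(\rho)\le\mathcal R(\rho)$ be the same quantity over the laws
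in $\mathcal P$ with $S_\rho=S$. For these laws, success means exact support
recovery.

\subsection{A chain of weak factors}

Fix a small constant $c_0\in(0,1]$, to be chosen in the proofs. Let $J$ be the
number of indices $k$ with $\mu_k\le c_0\nu$, and set $\lambda_k=2K^2\mu_k$.

\begin{example}\label{ex:chain}\upshape
\emph{The chain.} Let $f_1,\ldots,f_K$, $u_1,\ldots,u_K$ and $\varepsilon$ be
independent standard normal variables, and let $f_0=0$. Define
\[
\xi_j=\sqrt{\lambda_j}\,(f_j-f_{j-1})+u_j\quad(j\le J),\qquad
\xi_j=\sqrt{\lambda_j}\,f_j+u_j\quad(j>J),
\]
and write $\xi=(\xi_1,\ldots,\xi_J)^\top$. Set $h_J=1$ and
$h_{j-1}=h_j+\lambda_j^{-1}\sum_{k=j}^Jh_k$, and define
\[
\vartheta_j=\lambda_j^{-1/2}\sum_{k=j}^Jh_k,\qquad
Y^\circ=\sum_{j=1}^J\vartheta_j\xi_j+\varepsilon,\qquad
z=\E(f_J\mid\xi)-\varepsilon .
\]
Since $h_j\le h_{j-1}\le\{1+1/(2K)\}h_j$, all $h_j$ lie in $[1,2]$, and
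$\vartheta_j^2\le2$. Also $\Cov(Y^\circ,f_j)=h_j$ for $1\le j\le J$. Hence
$1\le\Var(Y^\circ)\le6K+1$, and clearly $\Var(z)\le2$. For $2\le j\le J$,
\begin{equation}\label{eq:chain1}
\Cov(Y^\circ,\xi_j)=\sqrt{\lambda_j}\,(h_j-h_{j-1})+\vartheta_j=0 .
\end{equation}
If $J\ge1$, we also have
\begin{equation}\label{eq:chain2}
\Cov(z,Y^\circ)=h_J-1=0,\qquad \Cov(\xi,z)=\sqrt{\lambda_J}\,\bm e_J .
\end{equation}
So in the list $Y^\circ,\xi_1,\ldots,\xi_J,z$, only neighbors are correlated.

\emph{The null law.} Call the first $G_1=\lceil G/2\rceil$ curves carriers and
the other $G_2=\lfloor G/2\rfloor$ candidates. In each carrier, reserve $K$
disjoint slots of $\lfloor m/(K+1)\rfloor$ scores and one spare score. Panel $j$
is the union of the $j$-th slots. Its size $q$ satisfies $p/(4K+4)\le q\le p$.

Draw $\bm v_1,\ldots,\bm v_J$ independently and uniformly from the unit sphere
of $\mathbb R^q$, once for the whole sample. For $j>J$, let
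$\bm v_j=q^{-1/2}(1,\ldots,1)^\top$. The component of panel $j$ along $\bm v_j$
is $\xi_j$. In the directions orthogonal to these $K$ directions, $\bm x$ is
independent standard normal noise. The response $Y$ is $Y^\circ$ plus
$G_1^{-1/2}$ times the sum of the spare scores. No candidate is active.

\emph{The alternative law.} Let $0<\alpha\le1/4$. Draw a candidate $g$ and a
vector $\bm v\in\{\pm m^{-1/2}\}^m$ uniformly, again once for the whole sample.
Replace the component of $\bm x_g$ along $\bm v$ by
\[
\zeta=\alpha z+\sqrt{1+\varrho}\;u_0,\qquad
\varrho=\alpha^2\{\Var(f_J)-\Var(z)\}\in[-\alpha^2,0],
\]
where $u_0$ is a new standard normal variable. The response is not changed.
\end{example}

\subsection{Properties of the chain}

Given the random directions and $g$, both laws have the form \eqref{eq:model}.
Indeed, $(\xi,\zeta)$ has the same law as $(\xi,\alpha f_J+u_0)$. So under the
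alternative, $\bm B_g=\alpha\bm v\bm e_J^\top$ if $J\ge1$, and $\bm B_g=\bm0$ if
$J=0$. The regression coefficient of $\zeta$ is
$\Cov(\varepsilon,\zeta)/\Var(\zeta\mid\xi)$. Here
$\Cov(\varepsilon,\zeta)=-\alpha$ and $1\le\Var(\zeta\mid\xi)\le2$. Under the
alternative, therefore,
\begin{equation}\label{eq:signal}
\|\bm\theta_g\|\ge\alpha/2,\qquad 0<\sigma^2\le1-\alpha^2/2 .
\end{equation}
Under the null law $\sigma^2=1$. Both laws have the same $V\le6K+2$.

To notice curve $g$, one has to predict $z$ from the rest of the data. Let
$\bm z,\bm y^\circ\in\mathbb R^n$ hold the sample values of $z$ and $Y^\circ$.
Let $\mathcal D$ consist of $\bm y^\circ$ and the data in panels $1,\ldots,J$.

\begin{lemma}\label{lem:posterior}
Let $\delta\in(0,1)$, and let $c_0$ be small enough in terms of $K$ and
$\delta$. With probability at least $1-\delta/2$, the posterior mean
$\bar{\bm z}=\E(\bm z\mid\mathcal D)$ satisfies
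\[
\|\bar{\bm z}\|^2\le C\Big(1+n\prod_{j=1}^J\frac{\mu_j^2}{\nu^2}\Big),\qquad
\E\big[e^{\bm w^\top(\bm z-\bar{\bm z})}\mid\mathcal D\big]\le e^{2\|\bm w\|^2}
\quad\text{for all }\bm w\in\mathbb R^n .
\]
\end{lemma}

\begin{remark}\upshape
The squared length of $\bm z$ is of order $n$. By Lemma~\ref{lem:posterior},
link $j$ of the chain shrinks the predictable part by a factor of order
$\mu_j^2/\nu^2$. This is the origin of the product $\Pi$.
\end{remark}

\section{Selection under weak functional factors}\label{sec:selection}

\subsection{A selector based on ridge extrapolation}\label{sec:selector}

Fix a curve $g$, and write $\bm\Sigma=\Cov(\bm x_{-g})$ and
$\bm c=\Cov(\bm x_{-g},Y)$. For $\tau\ge0$, define
\[
\varphi(\tau)=V-\bm c^\top(\bm\Sigma+\tau)^{-1}\bm c,\qquad
\bm\psi(\tau)=\Cov(\bm x_g,Y)-\bm B_g\bm B_{-g}^\top(\bm\Sigma+\tau)^{-1}\bm c .
\]
Then $\bm\psi(0)=\Cov(\bm x_g\mid\bm x_{-g})\,\bm\theta_g$, and this conditional
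covariance is at least $\bm I$. So $\bm\psi(0)$ vanishes for an inactive curve,
and always $\|\bm\psi(0)\|\ge\|\bm\theta_g\|$. We estimate $\varphi$ and
$\bm\psi$ at penalties of order $\nu$ and extrapolate to zero.

Suppose first that $p>n/2$, and let $p'=p-m$. For $j=1,\ldots,2K+2$, put
\[
\bm M_j=\frac{\bm X_{-g}\bm X_{-g}^\top-p'}{n}+100j\nu,\qquad
\tau_j=\frac{n}{\tr\bm M_j^{-1}},\qquad
\bm r_j=\tau_j\bm M_j^{-1}\bm y,\qquad
\ell_j=\prod_{i\ne j}\frac{\tau_i}{\tau_i-\tau_j}.
\]
Thus $\bm r_j$ is a rescaled ridge residual, with a negative ridge penalty when
$p\gg n$. The $\ell_j$ are the Lagrange weights for evaluation at zero.

Let $\mathcal Q$ be the set of polynomials $Q$ of degree at most $K$ with
$Q(0)=1$, and put $|Q|^2=\sum_jQ(\tau_j)^2$. With $\widehat V=\|\bm y\|^2/n$ and
a constant $L$, define
\[
\widehat F(Q)=\sum_j\ell_j(1+\tau_j)Q(\tau_j)^2\,\frac{\bm y^\top\bm r_j}{n},
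\qquad \gamma=L\nu\widehat V\sqrt{\frac{\log G}{n}},
\]
\[
\widehat Q=\mathop{\rm argmax}_{Q\in\mathcal Q}\{\widehat F(Q)-\gamma|Q|^2\},
\qquad \bm r=\sum_j\ell_j\widehat Q(\tau_j)\,\bm r_j .
\]
The objective is quadratic, so $\widehat Q$ is found from $K$ linear equations.
If any of these quantities is undefined, set $\bm r=\bm0$. If $p\le n/2$, let
$\bm r$ instead be $n/(n-p')$ times the least squares residual of $\bm y$ on
$\bm X_{-g}$.

In both cases $\bm r$ is computed separately for each $g$, and we set
\[
T_g=\frac{\|\bm X_g^\top\bm r\|^2-m\|\bm r\|^2}{n^2},\qquad
\widehat S=\{g:T_g>\rho^2\widehat V/4\}.
\]
For $\rho>1$ we take $\widehat S=\emptyset$, which succeeds because
$V\ge\|\bm\theta\|^2$.

Two lemmas justify this construction. Let $\bm O_g$ be the orthogonal projection
onto the span of $\bm\theta_g$ and the columns of $\bm B_g$. This span contains
every $\bm\psi(\tau)$.

\begin{lemma}\label{lem:ridge}
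Let $p>n/2$ and $n^{-1/2}\le\eta\le c$. With probability at least
$1-Ce^{-n\eta^2}$, for all $j$,
\begin{equation}\label{eq:ridge1}
|\tau_j-100j\nu|\le20\nu,\qquad\|\bm r_j\|\le2\|\bm y\|,\qquad
|\bm y^\top\bm r_j/n-\varphi(\tau_j)|\le C\eta V,
\end{equation}
and, under Assumption~\ref{as:share},
\begin{equation}\label{eq:ridge2}
\|\bm O_g\bm X_g^\top\bm r_j/n-\bm\psi(\tau_j)\|^2\le C\eta^2V(1+\sqrt{m/n}).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:extra}
For distinct positive $\tau_1,\ldots,\tau_{2K+2}$ and $Q\in\mathcal Q$, let
\[
F(Q)=\sum_j\ell_j(1+\tau_j)Q(\tau_j)^2\varphi(\tau_j),\qquad
\mathcal E(Q)=\varphi(0)-F(Q).
\]
Then $\mathcal E(Q)\ge0$. Equality holds at
$Q_*(\tau)=\prod_{k=1}^K(1+\tau/\mu_k')$, where $\mu_1'\le\cdots\le\mu_K'$ are
the eigenvalues of $\bm I+\bm B_{-g}^\top\bm B_{-g}$. Under
Assumption~\ref{as:share},
\[
\Big\|\sum_j\ell_jQ(\tau_j)\bm\psi(\tau_j)-\bm\psi(0)\Big\|^2
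\le\kappa G^{-1/2}\mathcal E(Q).
\]
\end{lemma}

\subsection{Minimax bounds for functional variable selection}

The following bounds hold for all $n\ge1$, $G\ge3$, $m\ge K+1$ and
$1\le\mu_1\le\cdots\le\mu_K$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2)$ there is $c=c(K,\delta)>0$ such that
\begin{align*}
\mathcal R(\rho)&\ge\tfrac12-\delta\quad\text{if }\rho^2\le c\min(R,G^{-1/2}),\\
\mathcal R_{\rm ex}(\rho)&\ge\tfrac12-\delta\quad\text{if }\rho^2\le c\min(R,G^{-1}).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there are $L$ and $C$, depending only on
$(K,\kappa,\delta)$, with the following property. If $\rho^2\ge CR$, the selector
of Section~\ref{sec:selector} succeeds with probability at least $1-\delta$ under
every law in $\mathcal P$.
\end{theorem}

Let $\rho_*$ be the infimum of the $\rho$ with $\mathcal R(\rho)\le1/4$, and
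define $\rho_{\rm ex}$ in the same way from $\mathcal R_{\rm ex}$. The two
theorems give
\[
\rho_*^2\asymp R\quad\text{if }R\lesssim G^{-1/2},\qquad\qquad
\rho_{\rm ex}^2\asymp R\quad\text{if }R\lesssim G^{-1}.
\]
In these ranges, the rate $R_0$ of uncorrelated curves is attainable if and only
if $\mu_1\gtrsim\sqrt{Gm/n}$.

\begin{remark}\upshape
The lower bound remains valid in any larger model, for instance with unknown
bases or unknown $\Lambda_u$. It also holds when the curves are observed only at
finitely many points with noise. It does not contradict Theorem~2 of
\citet{ma2025}: when $J\ge1$, Example~\ref{ex:chain} has more than $n$ active
scores. It shows what any extension of that theorem to such models must pay.
\end{remark}

\subsection{Truncation analysis and the role of $K$}

\begin{corollary}\label{cor:trunc}
Let $\mu_1=\cdots=\mu_K=1$, so that the factor strengths are unrestricted.
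\begin{itemize}
\item[(i)] For fixed $G$, with constants that also depend on $G$,
\[
\rho_{\rm ex}^2\asymp\min\Big\{1,\ \frac{\sqrt m}{n}\Big(1+\frac mn\Big)^K\Big\}.
\]
For each small enough fixed $\rho$, we have $\mathcal R_{\rm ex}(\rho)\to0$ if
$m=o(n^{(2K+2)/(2K+1)})$, and $\mathcal R_{\rm ex}(\rho)\ge1/3$ if
$m\ge n^{(2K+2)/(2K+1)}$.
\item[(ii)] Fix $b\in(0,1)$, and let $m=\lceil n^b\rceil$ and
$G=\lceil n(m^{2K+1}\log n)^{-1/(2K+2)}\rceil$. Then, as $n\to\infty$,
\[
\rho_{\rm ex}^2\asymp n^{-1}\,m^{(2K+1)/(2K+2)}(\log n)^{1/(2K+2)} .
\]
\end{itemize}
\end{corollary}

By part (i), the critical truncation number is $n^2$ without factors, $n^{4/3}$
with one factor, and $n^{6/5}$ with two. By part (ii), $K$ changes the exponent
of the selection rate even when $m$ is an arbitrarily small power of $n$,
provided there are many curves.

The last result places the $K$-factor design between the two cases studied by
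\citet{verzelen2018} and \citet{kong2018}. It involves no groups.

\begin{corollary}\label{cor:var}
Consider \eqref{eq:model} in any dimension $p\ge\max(n,3K+3)$, under
Assumption~\ref{as:strength} alone. The smallest bound on
$|\widehat\sigma^2-\sigma^2|/V$ that an estimator can guarantee with probability
$3/4$, uniformly over the model, is of order
\[
\min\Big\{1,\ \frac{\sqrt p}{n}\prod_{k=1}^K\Big(1+\frac{p}{n\mu_k^2}\Big)\Big\}.
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

In the Gaussian fFAS, selection remains possible when the factors are too weak
for principal components. In the range covered by both theorems, each such
factor multiplies the required squared signal by $Gm/(n\mu_k^2)$, up to a
constant. A chain of factors forces this loss, and ridge extrapolation loses no
more.

The upper bound relies on known bases and a known idiosyncratic covariance, and
it does not cover generalized linear models. The constants depend on $K$. We
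have not determined $\rho_*$ when $R\gg G^{-1/2}$, or $\rho_{\rm ex}$ when
$R\gg G^{-1}$. In the latter range a signal condition at level $R$ forces most
curves to be inactive, and a selector could exploit this sparsity.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Standard Facts}

\begin{itemize}
\item[(F1)] For an $n\times q$ standard Gaussian matrix $\bm N$, with probability
at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of
$\bm N\bm N^\top$ are within $\sqrt n+t$ of $\sqrt q$ \citep{davidson2001}.

\item[(F2)] For a standard Gaussian vector $\bm w$ and $\bm H\succeq\bm0$, with
probability at least $1-2e^{-t}$,
$|\bm w^\top\bm H\bm w-\tr\bm H|\le2\sqrt{t\tr\bm H^2}+2t\|\bm H\|$
\citep{laurent2000}. Whitening and polarization give the following consequence.
Let $\bm W$ have $n$ independent $N(\bm0,\bm\Gamma)$ rows of dimension at most
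$2K+3$. Let $\tr\bm H=n$, $\|\bm H\|\le2$ and $\eta\le1$. Then, with probability
at least $1-Ce^{-n\eta^2}$,
\[
(1-C\eta)\bm\Gamma\preceq\bm W^\top\bm H\bm W/n\preceq(1+C\eta)\bm\Gamma .
\]

\item[(F3)] Let $\bm v$ be uniform on the unit sphere of $\mathbb R^q$. A
1-Lipschitz function of $\bm v$ exceeds its mean by $t$ with probability at most
$2e^{-cqt^2}$ \citep[Theorem 5.1.4]{vershynin2018}. If $\bm P$ is $n\times q$ of
rank $n<q$, then $\bm P\bm v$ has density proportional to
$\{1-\bm s^\top(\bm P\bm P^\top)^{-1}\bm s\}_+^{(q-n-2)/2}$.

\item[(F4)] Suppose a density on an open convex set is proportional to $e^{-U}$,
with $\nabla^2U\succeq\bm H\succ\bm0$. Then its covariance is at most
$\bm H^{-1}$ \citep{brascamp1976}. This applies to all its exponential tilts, so
its centered moment generating function at $\bm w$ is at most
$\exp(\bm w^\top\bm H^{-1}\bm w/2)$.
\end{itemize}

\section{Proofs}

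\pf{Lemma~\ref{lem:posterior}}
If $J=0$, then $\bm z=-\bm y^\circ$ is known given $\mathcal D$, and Markov's
inequality suffices. Let $J\ge1$. Then $\nu\ge1/c_0$, so $q/n\asymp\nu^2$ is
large. The constants $C$ in this proof do not depend on $c_0$.

\emph{Step 1: the posterior density.} Given $Y^\circ$, the vector $\xi$ is
$N(\bm\beta Y^\circ,\bm\Gamma)$ with $\bm\Gamma\succ\bm0$. By \eqref{eq:chain1},
$\bm\beta=\beta_1\bm e_1$ and $\bm\Gamma$ is tridiagonal. Since
$\Var(\xi_j)\le3\lambda_j$, we have $\beta_1^2\le3\lambda_1$ and
$|\Gamma_{jk}|\le3\sqrt{\lambda_j\lambda_k}$.

Let $\bm P_j$ be the $n\times q$ data matrix of panel $j$. Then
$\bm s_j=\bm P_j\bm v_j$ holds the sample values of $\xi_j$. Stack these vectors
into $\bm s$. Given $\bm y^\circ$ and the directions, the density of the panels
relative to standard Gaussian noise is the
$N(\bm\beta\otimes\bm y^\circ,\bm\Gamma\otimes\bm I)$ density of $\bm s$ divided
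by its standard Gaussian density. By Bayes' formula and (F3), the posterior
density of $\bm s$ is proportional to $e^{-U}$ on a product of ellipsoids, where
\begin{align*}
U(\bm s)&=\tfrac12(\bm s-\bm\beta\otimes\bm y^\circ)^\top
(\bm\Gamma^{-1}\otimes\bm I)(\bm s-\bm\beta\otimes\bm y^\circ)
+\sum_{j=1}^JU_j(\bm s_j),\\
U_j(\bm s_j)&=-\tfrac12\|\bm s_j\|^2
-\tfrac{q-n-2}2\log\{1-\bm s_j^\top(\bm P_j\bm P_j^\top)^{-1}\bm s_j\}.
\end{align*}
Put $\bm\Omega_j=(q-n-2)(\bm P_j\bm P_j^\top)^{-1}$ and
$w_j=\{1-\bm s_j^\top(\bm P_j\bm P_j^\top)^{-1}\bm s_j\}^{-1}\ge1$. Then
\[
\nabla U_j=(w_j\bm\Omega_j-\bm I)\bm s_j,\qquad
\nabla^2U_j\succeq\bm\Omega_j-\bm I .
\]

\emph{Step 2: a good event.} We have
$\bm P_j\bm P_j^\top=\bm s_j\bm s_j^\top+\bm N_j\bm N_j^\top$, where $\bm N_j$ is
an $n\times(q-1)$ standard Gaussian matrix independent of $\bm s_j$. By the
Sherman--Morrison formula, $w_j-1=\bm s_j^\top(\bm N_j\bm N_j^\top)^{-1}\bm s_j$.
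This is distributed as $\|\bm s_j\|^2$ divided by an independent $\chi^2_{q-n}$
variable. Since $\lambda_j\le2K^2\nu$,
\[
\E(w_j-1)^2\le C(\lambda_jn/q)^2\le C/\nu^2,\qquad\E\|\bm s_j\|^2/q\le C/\nu .
\]
By (F1) and Markov's inequality, with probability at least $1-\delta/2$, for all
$j\le J$,
\begin{equation}\label{eq:good}
\|\bm y^\circ\|^2\le Cn,\qquad\|\bm\Omega_j-\bm I\|\le C/\nu,\qquad
\E\{(w_j-1)^2\mid\mathcal D\}\le C/\nu^2 .
\end{equation}
Fix a $\mathcal D$ with these properties. Since $\|\bm\Gamma\|\le Cc_0\nu$, for
small $c_0$ we have
\begin{equation}\label{eq:convex}
\nabla^2U\succeq(2\bm\Gamma)^{-1}\otimes\bm I .
\end{equation}
By (F4), $\Cov(\bm s_j\mid\mathcal D)\preceq6\lambda_j\bm I$.

\emph{Step 3: decay along the chain.} Let
$\bar{\bm s}_j=\E(\bm s_j\mid\mathcal D)$ and
$\bm d_j=\E(\nabla U_j\mid\mathcal D)$. Extended by zero, the posterior density
is continuously differentiable and has compact support. Hence
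$\E(\nabla U\mid\mathcal D)=\bm0$, which reads
\begin{equation}\label{eq:stein}
\bar{\bm s}_j=\beta_j\bm y^\circ-\sum_k\Gamma_{jk}\bm d_k .
\end{equation}
Next,
$\bm d_j=(\bm\Omega_j-\bm I)\bar{\bm s}_j
+\bm\Omega_j\E\{(w_j-1)\bm s_j\mid\mathcal D\}$. Apply the Cauchy--Schwarz
inequality to the inner product of the last expectation with a unit vector.
Together with \eqref{eq:good} and the covariance bound, this gives
\begin{equation}\label{eq:dj}
\|\bm d_j\|\le\frac C\nu\big(\|\bar{\bm s}_j\|+\sqrt{\lambda_j}\big).
\end{equation}
Put $b_j=\sqrt{\lambda_j}\,\|\bm d_j\|$ for $1\le j\le J$, with $b_0=\sqrt n$ and
$b_{J+1}=0$. Because $\bm\Gamma$ is tridiagonal and $\beta_j=0$ for $j\ge2$,
\eqref{eq:stein} and \eqref{eq:dj} yield
\[
b_j\le\iota_j(b_{j-1}+b_j+b_{j+1}+1),\qquad\iota_j=C\lambda_j/\nu .
\]
For small $c_0$ we have $\iota_j\le1/4$. If $b_{j+1}\le b_j+1$, it follows that
\[
b_j\le2\iota_jb_{j-1}+1\le b_{j-1}+1 .
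\]
By backward induction from $j=J$, this holds for every $j$. Therefore
$b_J\le2+\sqrt n\prod_{j\le J}(2\iota_j)$.

\emph{Step 4: the end of the chain.} The variable $z$ is linear in
$(Y^\circ,\xi)$ and uncorrelated with $Y^\circ$. So
$z=\bm k^\top(\xi-\bm\beta Y^\circ)$ for some $\bm k$, and
$\bm\Gamma\bm k=\sqrt{\lambda_J}\,\bm e_J$ by \eqref{eq:chain2}. Now
\eqref{eq:stein} gives $\bar{\bm z}=-\sqrt{\lambda_J}\,\bm d_J$. Thus
$\|\bar{\bm z}\|=b_J$, which proves the first claim. The second follows from
\eqref{eq:convex} and (F4), since $2\bm k^\top\bm\Gamma\bm k=2\Var(z)\le4$.
\done

\pf{Theorem~\ref{thm:lower}}
Use Example~\ref{ex:chain} with $\alpha^2=c_1\min(R,G^{-1/2})$. We choose $c_0$
first and then $c_1\le1/16$. By \eqref{eq:signal}, the chosen candidate belongs
to $S_\rho$ if $\rho^2\le\alpha^2/(24K+8)$. Every carrier has coefficient
$G_1^{-1/2}$ on its spare score. So $S_\rho=S$ under both laws if, in addition,
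$\rho^2\le1/\{(6K+2)G\}$.

\emph{Step 1: the laws belong to $\mathcal P$.} Let $\bm D$ be the $K\times K$
matrix that maps $(f_j)$ to the vector with entries $f_j-f_{j-1}$ for $j\le J$
and $f_j$ for $j>J$. The carriers contribute $\bm D^\top\diag(\lambda_j)\bm D$ to
$\bm B^\top\bm B$. Since $\|\bm D^{-1}\|\le K$, the $k$-th smallest eigenvalue of
this matrix is at least $\lambda_k/K^2\ge\mu_k$. This gives
Assumption~\ref{as:strength}.

The candidates satisfy Assumption~\ref{as:share} because
$\alpha^2\le G^{-1/2}$. Let $\bm v_{jh}$ be the part of $\bm v_j$ in carrier $h$.
Then $\bm B_h^\top\bm B_h=\bm D^\top\diag(\lambda_j\|\bm v_{jh}\|^2)\bm D$. If all
$\|\bm v_{jh}\|^2\le G_1^{-1/2}$, then
\[
\frac{\|\bm v_{jh}\|^2}{1-\|\bm v_{jh}\|^2}
\le\frac{G_1^{-1/2}}{1-2^{-1/2}}\le5G^{-1/2},
\]
so the carriers satisfy Assumption~\ref{as:share} too. The condition on
$\bm v_{jh}$ is automatic for $j>J$. For $j\le J$, we have
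$\E\|\bm v_{jh}\|\le G_1^{-1/2}$ and $2\le G_1\le q$. By (F3), the condition
fails for some $(j,h)$ with probability at most
\[
2KG_1e^{-cq/\sqrt{G_1}}\le2Kq\,e^{-c\sqrt q}.
\]
When $J\ge1$ we have $q\ge c/c_0^2$, so this is at most $\delta/2$ for small
$c_0$. Fix $c_0$ so that this bound and Lemma~\ref{lem:posterior} both hold.

\emph{Step 2: a conditional second moment.} Let $\PP_0$ and $\PP_1$ be the null
and alternative laws of the sample, averaged over all random choices. The law of
$\mathcal D$ is the same under both. So is the law of the remaining carrier
scores, which are independent of $\mathcal D$ and of the candidates. It suffices
to compare the laws of the candidates given $\mathcal D$. Fix a $\mathcal D$ that
satisfies the conclusions of Lemma~\ref{lem:posterior}.

Under $\PP_0$ the candidates are standard Gaussian noise. The conditional
likelihood ratio is $G_2^{-1}\sum_g\mathcal L_g$, where $\mathcal L_g$ is a
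function of $\bm X_g$ with mean one. The conditional chi-square divergence is
therefore $(\E_0\mathcal L_g^2-1)/G_2$.

For unit vectors $\bm v,\bm v'$ with $t=\bm v^\top\bm v'$, consider the
likelihood ratios of $N(a\bm v,\bm I+\varrho\bm v\bm v^\top)$ and
$N(a'\bm v',\bm I+\varrho\bm v'\bm v'^\top)$ with respect to $N(\bm0,\bm I)$.
Gaussian integration shows that their product has expectation
\[
(1-\varrho^2t^2)^{-1/2}
\exp\Big\{\frac{taa'+\varrho t^2(a^2+a'^2)/2}{1-\varrho^2t^2}\Big\}.
\]
Let $\bm v,\bm v'$ be independent draws from their prior, and let
$\bm z,\bm z'$ be independent draws from their posterior. Multiply over the
subjects, and use $-\alpha^2\le\varrho\le0$. This gives
\[
\E_0\mathcal L_g^2\le\E\exp(n\alpha^4t^2+u\,\bm z^\top\bm z'),\qquad
u=\frac{\alpha^2t}{1-\varrho^2t^2},\qquad|u|\le2\alpha^2|t|\le\tfrac18 .
\]
By Lemma~\ref{lem:posterior}, the right side can only increase if we replace
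first $\bm z'$ and then $\bm z$ by independent $N(\bar{\bm z},4\bm I)$ vectors.
For such vectors and fixed $u$,
\[
\E e^{u\bm z^\top\bm z'}
=(1-16u^2)^{-n/2}\exp\Big(\frac{u\|\bar{\bm z}\|^2}{1-4u}\Big)
\le\exp(16nu^2+2|u|\|\bar{\bm z}\|^2).
\]
Hence
\begin{equation}\label{eq:second}
\E_0\mathcal L_g^2\le\E\exp(65n\alpha^4t^2+4\alpha^2\|\bar{\bm z}\|^2|t|).
\end{equation}

\emph{Step 3: conclusion.} We have $\Pi\le C\prod_{j\le J}\nu^2/\mu_j^2$ and
$nR_0\ge1$. So Lemma~\ref{lem:posterior} gives
$\alpha^2\|\bar{\bm z}\|^2\le Cc_1nR_0$. If $J\ge1$, then $\nu\ge1$ and
$n\alpha^4\le c_1n/G\le c_1m$. If $J=0$, then
$n\alpha^4t^2\le n\alpha^2|t|\le Cc_1nR_0|t|$. Moreover
$nR_0|t|\le mt^2+2\log G$, because $|t|\le1$. In both cases the exponent in
\eqref{eq:second} is at most $c_2(mt^2+2\log G)$, where $c_2=Cc_1$.

Since $t$ is an average of $m$ independent signs,
$\E e^{c_2mt^2}\le(1-2c_2)^{-1/2}$. As $G_2\ge G/3$, the conditional chi-square
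divergence is at most
\[
\frac3G\big\{G^{2c_2}(1-2c_2)^{-1/2}-1\big\}.
\]
This tends to zero with $c_1$, uniformly in $G\ge3$. Choose $c_1$ to make it at
most $\delta^2$. Adding the probability of the exceptional $\mathcal D$, the
total variation distance between $\PP_0$ and $\PP_1$ is at most $\delta$.

A successful selector contains no candidate under the null law and contains one
under the alternative. Its two average failure probabilities therefore sum to at
least $1-\delta$. By Step 1, each is at most $\delta/2$ plus its maximal failure
probability over the relevant class. Both claims follow.
\done

\pf{Lemma~\ref{lem:ridge}}
Rotate $\bm x_{-g}$ so that its first $d\le K+1$ coordinates correspond to the
span of $\bm\theta_{-g}$ and the columns of $\bm B_{-g}$. Then $\bm X_{-g}$
becomes $(\bm Z,\bm N)$, where $\bm N$ is standard Gaussian and independent of
$(\bm y,\bm Z,\bm X_g)$. Write
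\[
\bm M_j=\bm M_j^0+\bm Z\bm Z^\top/n,\qquad
\bm M_j^0=(\bm N\bm N^\top-p')/n+100j\nu .
\]
The hypothesis on $\eta$ makes $n$ larger than any required constant. By (F1)
with $t=\sqrt n$, we have $\|\bm M_j^0-100j\nu\|\le4\nu+4\le10\nu$ with
probability at least $1-2e^{-n/2}$. Condition on such an $\bm N$.

Put $\tau_j^0=n/\tr\{(\bm M_j^0)^{-1}\}$, which is within $10\nu$ of $100j\nu$.
The matrix $\bm H_j=\tau_j^0(\bm M_j^0)^{-1}$ has trace $n$ and norm at most $2$.
The difference $(\bm M_j^0)^{-1}-\bm M_j^{-1}$ has rank at most $d$ and lies
between $\bm0$ and $(\bm M_j^0)^{-1}$. Hence
\begin{equation}\label{eq:tau}
\tau_j^0\le\tau_j\le(1+C/n)\tau_j^0 .
\end{equation}
The first two claims of \eqref{eq:ridge1} follow.

Let $\bm w$ consist of $Y$ and the coordinates of $\bm x_g$ in an orthonormal
basis of the range of $\bm O_g$. Let $\bm W$ be its data matrix. Define
\[
\bm\Phi(\tau)=\Cov(\bm w)
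-\Cov(\bm w,\bm x_{-g})(\bm\Sigma+\tau)^{-1}\Cov(\bm x_{-g},\bm w).
\]
Write $\widetilde{\bm x}$ for a generic row of $\bm Z$. For every $\bm k$,
\begin{align*}
\bm k^\top\bm\Phi(\tau)\bm k
&=\min_{\bm b}\big\{\E(\bm k^\top\bm w-\bm b^\top\widetilde{\bm x})^2
+\tau\|\bm b\|^2\big\},\\
\frac{\tau_j^0}n\,\bm k^\top\bm W^\top\bm M_j^{-1}\bm W\bm k
&=\min_{\bm b}\Big\{\frac1n(\bm W\bm k-\bm Z\bm b)^\top\bm H_j
(\bm W\bm k-\bm Z\bm b)+\tau_j^0\|\bm b\|^2\Big\}.
\end{align*}
Apply (F2) to $(\bm W,\bm Z)$. At $\tau=\tau_j^0$, the two objectives agree within
a factor $1\pm C\eta$ for all $(\bm k,\bm b)$, and so do their minima. By
\eqref{eq:tau}, replacing $\tau_j^0$ by $\tau_j$ changes each left side by a
factor of at most $1+C/n$. Thus
\[
(1-C\eta)\bm\Phi(\tau_j)\preceq\tau_j\bm W^\top\bm M_j^{-1}\bm W/n
\preceq(1+C\eta)\bm\Phi(\tau_j).
\]
The first diagonal entry of $\bm\Phi(\tau_j)$ is $\varphi(\tau_j)\le V$. This
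completes the proof of \eqref{eq:ridge1}.

The off-diagonal block of $\bm\Phi(\tau_j)$ represents $\bm\psi(\tau_j)$. By the
last display, the left side of \eqref{eq:ridge2} is at most $C\eta^2V$ times the
norm of the lower diagonal block. With $\bm A=\bm B_{-g}^\top\bm B_{-g}$, that
block is a restriction of
\[
\bm I+(1+\tau_j)\bm B_g(\bm A+1+\tau_j)^{-1}\bm B_g^\top .
\]
By Assumption~\ref{as:share}, its norm is at most
$1+(1+\tau_j)\kappa G^{-1/2}\le C(1+\sqrt{m/n})$. Here we used
$\nu G^{-1/2}=\sqrt{m/n}$.
\done

\pf{Lemma~\ref{lem:extra}}
For $\mu>0$, let $\pi(\mu)=\prod_j\tau_j/(\tau_j+\mu)\in(0,1)$. The polynomial
that interpolates $1/(\tau+\mu)$ at the nodes is
\[
\frac1{\tau+\mu}\Big\{1-\prod_j\frac{\tau_j-\tau}{\tau_j+\mu}\Big\},
\]
and its value at zero is $\{1-\pi(\mu)\}/\mu$. Let $P$ have degree at most $2K+1$
and $P(0)=1$. Then $P(\tau)$ and $\{P(\tau)-P(-\mu)\}/(\tau+\mu)$ are
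interpolated exactly. Hence
\begin{equation}\label{eq:lagrange}
\sum_j\ell_jP(\tau_j)=1,\qquad
\sum_j\frac{\ell_jP(\tau_j)}{\tau_j+\mu}=\frac{1-P(-\mu)\pi(\mu)}\mu .
\end{equation}
Taking $P(\tau)=(1+\tau)Q(\tau)^2$ and diagonalizing $\bm\Sigma\succeq\bm I$, we
obtain
\[
\mathcal E(Q)=\bm c^\top(\bm I-\bm\Sigma^{-1})\,Q(-\bm\Sigma)^2\,
\pi(\bm\Sigma)\,\bm c\ge0 .
\]
Every eigenvalue of $\bm\Sigma$ other than $1$ is one of the $\mu_k'$, so
$\mathcal E(Q_*)=0$.

Taking $P=Q$ in \eqref{eq:lagrange} gives
\[
\sum_j\ell_jQ(\tau_j)\bm\psi(\tau_j)-\bm\psi(0)=\bm B_g\bm B_{-g}^\top\bm b,
\qquad\bm b=\bm\Sigma^{-1}Q(-\bm\Sigma)\pi(\bm\Sigma)\bm c .
\]
Note that
$\bm B_{-g}(\bm I+\bm B_{-g}^\top\bm B_{-g})\bm B_{-g}^\top
=(\bm\Sigma-\bm I)\bm\Sigma$. By Assumption~\ref{as:share},
\[
\|\bm B_g\bm B_{-g}^\top\bm b\|^2
\le\kappa G^{-1/2}\bm c^\top(\bm I-\bm\Sigma^{-1})Q(-\bm\Sigma)^2
\pi(\bm\Sigma)^2\bm c\le\kappa G^{-1/2}\mathcal E(Q).
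\]
\done

\pf{Theorem~\ref{thm:upper}}
Let $\eta^2=L_0\log G/n$ with $L_0\ge1$. For each $g$, the events used below fail
with total probability at most $CG^{-L_0}$, where $C$ does not depend on $L_0$.
Fix $L_0$ so that $CG^{1-L_0}\le\delta$ for all $G\ge3$. We may assume that
$\eta$ is below any required constant. Otherwise $R\ge\log G/n$ is bounded below,
and a large constant in the theorem forces $\rho>1$. By (F2), we may then assume
$V/2\le\widehat V\le3V/2$.

\emph{Step 1: the residual.} We claim that
\begin{equation}\label{eq:claim}
\|\bm r\|^2\le CnV\Pi,\qquad
\|\bm O_g\bm X_g^\top\bm r/n-\bm\psi(0)\|^2\le CVR .
\end{equation}
Suppose $p\le n/2$. Condition on $\bm X_{-g}$, and apply (F2) to the population
residuals of $(Y,\bm O_g\bm x_g)$ given $\bm x_{-g}$. Take $\bm H$ to be
$n/(n-p')$ times the least squares residual projection. The residual variance of
$Y$ is at most $V$, and $\|\Cov(\bm x_g\mid\bm x_{-g})\|\le1+\kappa$. So the
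second quantity in \eqref{eq:claim} is at most $C\eta^2V$. Also
$\|\bm r\|\le2\|\bm y\|$. This proves the claim in this case.

Suppose $p>n/2$, and work on the event of Lemma~\ref{lem:ridge}. The nodes are
of order $\nu$ and at least $60\nu$ apart, so $|\ell_j|\le C$. For large $L$ and
all $Q\in\mathcal Q$,
\begin{equation}\label{eq:uniform}
|\widehat F(Q)-F(Q)|\le C\nu\eta V|Q|^2\le\tfrac12\gamma|Q|^2 .
\end{equation}
By Lemma~\ref{lem:extra}, the quadratic objective is at most
$\varphi(0)-\mathcal E(Q)-\gamma|Q|^2/2$. So it has a unique maximizer. Its value
at $Q_*$ is at least $\varphi(0)-3\gamma|Q_*|^2/2$. Therefore
\begin{equation}\label{eq:oracle}
\mathcal E(\widehat Q)+\tfrac12\gamma|\widehat Q|^2\le\tfrac32\gamma|Q_*|^2 .
\end{equation}
The two assumptions give $\mu_k'\ge\mu_k/(1+\kappa)$, so $|Q_*|^2\le C\Pi$. Hence
\[
|\widehat Q|^2\le C\Pi,\qquad\mathcal E(\widehat Q)\le C\nu\eta V\Pi .
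\]
The first part of \eqref{eq:claim} now follows from $\|\bm r_j\|\le2\|\bm y\|$.
By \eqref{eq:ridge2} and Lemma~\ref{lem:extra}, the second quantity in
\eqref{eq:claim} is at most
\[
CV\Pi\big\{\eta^2(1+\sqrt{m/n})+\eta\nu G^{-1/2}\big\}
\le CV\Pi\big(\eta^2+\eta\sqrt{m/n}\big)\le CVR .
\]

\emph{Step 2: the statistic.} The matrix $\bm X_g(\bm I-\bm O_g)$ is standard
Gaussian noise on the kernel of $\bm O_g$. It is independent of
$(\bm y,\bm X_{-g})$, and hence of $\bm r$. With $d'\le K+1$ the rank of
$\bm O_g$,
\[
T_g=\|\bm O_g\bm X_g^\top\bm r/n\|^2+(\chi^2_{m-d'}-m)\|\bm r\|^2/n^2 .
\]
By (F2), $|\chi^2_{m-d'}-m|\le CnR_0$. So \eqref{eq:claim} gives a constant $C_1$
such that
\[
T_g\le C_1VR\quad(g\notin S),\qquad
T_g\ge\rho^2V/2-C_1VR\quad(g\in S_\rho).
\]
The threshold $\rho^2\widehat V/4$ lies between $\rho^2V/8$ and $3\rho^2V/8$. The
selector therefore succeeds when $\rho^2>8C_1R$.
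\done

\pf{Corollary~\ref{cor:trunc}}
In (i), $R\asymp(\sqrt m/n)(1+m/n)^K$, and $\rho_{\rm ex}\le1$ always holds. We
have $R\to0$ if $m=o(n^{(2K+2)/(2K+1)})$, and $R\ge1$ if
$m\ge n^{(2K+2)/(2K+1)}$. In (ii), $\log G\asymp\log n$ and
$\nu^2\asymp(m/\log n)^{1/(2K+2)}$. So $R$ and $1/G$ both have the stated order.
In each case, apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\done

\pf{Corollary~\ref{cor:var}}
For the lower bound, use Example~\ref{ex:chain} with $G=3$ and
$m=\lfloor p/3\rfloor$, and pad the design with independent noise. Then
$R\asymp\Pi\sqrt p/n$. The proof of Theorem~\ref{thm:lower} gives two mixtures at
total variation distance at most $1/8$, with $\alpha^2\asymp\min(1,R)$. By
\eqref{eq:signal}, their noise variances differ by at least $\alpha^2/2$, while
$V\le6K+2$. So every estimator errs by at least $\alpha^2/4$ with probability at
least $7/16$ under one of them.

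For the upper bound, the estimator $0$ suffices if $\Pi\sqrt p/n$ is bounded
below by a constant. Otherwise $n$ is large, because $\sqrt p/n\ge n^{-1/2}$.
Compute $\widehat Q$ with the whole design in place of $\bm X_{-g}$, with $p'=p$,
and with $\log G$ replaced by $1$. Now $\varphi(0)=\sigma^2$ and
$\mu_k'\ge\mu_k$. The proofs of \eqref{eq:ridge1}, \eqref{eq:uniform} and
\eqref{eq:oracle} do not use Assumption~\ref{as:share}, and they apply with
$\eta\asymp n^{-1/2}$. With probability at least $3/4$,
\[
|\widehat F(\widehat Q)-\sigma^2|
\le\mathcal E(\widehat Q)+\tfrac12\gamma|\widehat Q|^2
\le\tfrac32\gamma|Q_*|^2\le CV\Pi\sqrt p/n .
\]
\done

\end{document}
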